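# A short proof of the oracle property for penalized over-fitted normal mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang, Tang and Yao (2022) fit a normal mixture with too many components, penalizing both the mixing proportions and the closeness of the component parameters. Their main theorem gives a local maximizer that selects the true order and is asymptotically normal at the root-n rate. We prove this theorem by an elementary argument that uses no Taylor expansion of the over-fitted likelihood. The estimator is constructed in the regular model of the true order, and the inequality $\log(1+x)\le x$ shows that it remains a local maximizer in the larger model. The component parameters range over a compact set with the true ones in its interior. We make explicit two requirements on the penalty that the original proof uses tacitly: a margin in the sparsity condition, and an expansion that is uniform at the root-n scale. Neither can be dropped. A constant margin suffices for any compact set. A margin of larger order than $n^{-1/2}$ suffices under a variance bound implied by the original moment condition.

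**Keywords and phrases:** Normal mixture model, order selection, oracle property, gradient function.

## 1. Introduction

Normal mixtures are a standard description of data drawn from several subpopulations; see [16]. In applications the number of components, or order, is seldom known, and often only an upper bound is available. A model fitted at that bound is irregular. Its parameters are not identified, its information matrix is singular, and the redundant mixing proportions may lie on the boundary. The order can be estimated by an information criterion [11], by fusing nearby components [2, 15], or by shrinking redundant proportions to zero.

The last approach was studied by [9], using the locally conic parametrization of [3]. Recently [20] used the same parametrization, together with a Donsker condition, for mixtures of expectile regressions. [8] added a penalty that pushes the component parameters apart, and obtained order selection consistency and asymptotic normality (their Theorem 3). Their proof first shows that the fitted components stay separated, by means of the likelihood ratio inequality of [7]. It then examines the information matrix of the over-fitted model and derives a root-n rate in that model. Sparsity follows from a Lagrange multiplier calculation, and normality from the score equations. Another proof without the conic parametrization is due to [1]; we know that work only through the account in [8].

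In this paper we prove the theorem of [8] without the separation result, the likelihood ratio inequality, the over-fitted information matrix or a preliminary rate. The argument rests on two observations.

1. When the redundant proportions are zero, the parameters of the redundant components enter only the separation penalty. Maximizing over them leaves a regular likelihood problem plus a fixed continuous function, and that function is negligible on a shrinking neighborhood.
2. Giving total mass $t$ to the redundant components leaves the separation penalty unchanged. It raises the log-likelihood by at most $nt$ times the supremum of a sample average, and the penalty on the proportions costs more than this.

The ingredients have earlier sources. Constructing an estimator on the true support and checking local optimality afterwards is a method from variable selection [12, 5, 13]. The sample average is the gradient function of [14], and it also occurs in the derivative calculation of [8]. Our contribution is to combine these tools with the first observation, so that the irregular likelihood asymptotics are not needed.

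The conditions printed in [8] do not fully specify how the penalty may vary with $n$, and on the most permissive reading the theorem is false. We state the requirements that the original proof uses, weaken the one concerning sparsity, and show by examples that they cannot be omitted.

Section 2 introduces the estimator and the basic inequality. Section 3 states the theorem and compares its conditions with those of [8]. Section 4 contains a discussion, and the proofs are collected in the Appendix.

## 2. Penalized estimation and the model of the true order

### 2.1. Motivating example

Write $\phi(x;\eta)$ for the normal density with parameter $\eta=(\mu,\sigma^2)$. Suppose that a sample from $N(0,1)$ is fitted by $(1-\pi)\phi(x;0,1)+\pi\phi(x;\mu,1)$, with $\mu$ in a compact interval. Since $\log(1+x)\le x$, the log-likelihood satisfies

$$
\ell(\pi,\mu)-\ell(0,\mu)\le n\pi\cdot\frac1n\sum_{i=1}^n\big(e^{\mu X_i-\mu^2/2}-1\big).
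$$

The average is centered and of order $n^{-1/2}$. A penalty $np_\lambda(\pi)$ outweighs it when the slope of $p_\lambda$ near zero is of larger order. The bound remains valid as $\mu\to0$, where the information for $\pi$ degenerates, so there is no need to keep $\mu$ away from zero. The same bound is available in general.

### 2.2. The general model and its gradient function

Let $\Theta\subset\mathbb R\times(0,\infty)$ be compact, and let $X_1,\dots,X_n$ be independent with density

$$
f_0(x)=\sum_{m=1}^{M_0}\pi_{m0}\,\phi(x;\eta_{m0}).
$$

Here all $\pi_{m0}>0$, and the $\eta_{m0}=(\mu_{m0},\sigma_{m0}^2)$ are distinct interior points of $\Theta$. Expectations are taken under $f_0$. We write

$$
v_0=\max_m\sigma_{m0}^2,\qquad \bar v=\max\{\sigma^2:(\mu,\sigma^2)\in\Theta\}.
$$

For a fixed $M>M_0$, the fitted density is $f(x;\psi)=\sum_{m=1}^M\pi_m\phi(x;\eta_m)$. The parameter space $\Omega$ is the product of the probability simplex and $\Theta^M$. The criterion of [8] is

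$$
\ell_p(\psi)=\sum_{i=1}^n\log f(X_i;\psi)+R(\eta_1,\dots,\eta_M)-n\sum_{m=1}^Mp_\lambda(\pi_m),
\tag{2.1}
$$

where $R=\alpha\sum_{s<k}P(\|\eta_s-\eta_k\|)$ is the separation penalty. The constant $\alpha>0$ and the function $P$ are fixed, while $p_\lambda$ may depend on $n$. The choice in [8] is $P(x)=\log\min(x,\gamma)$, and we allow any continuous $P$ on $(0,\infty)$ with $P(0)=P(0+)=-\infty$. We use only that $e^R$ is continuous on $\Theta^M$ and positive when the components are distinct. Thus $R\equiv0$ is covered as well.

Put $\theta_1=(\eta_1,\dots,\eta_{M_0})$, $\theta_2=(\eta_{M_0+1},\dots,\eta_M)$ and $\nu=(\pi_{M_0+1},\dots,\pi_M)$. Let $t=\sum_{l>M_0}\pi_l$ be the redundant mass. For $t<1$ define

$$
w_m=\frac{\pi_m}{1-t}\quad(m\le M_0),\qquad
\xi=(w_1,\dots,w_{M_0-1},\theta_1),\qquad
g(x;\xi)=\sum_{m=1}^{M_0}w_m\phi(x;\eta_m).
$$

Thus $\xi\in\mathbb R^{3M_0-1}$ is the free parameter of the model of the true order, and we denote its true value by $\xi_0$. We use $(\xi,\nu,\theta_2)$ as coordinates for $\psi$ on $\{t<1\}$.

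The gradient function [14] is

$$
D_n(\eta,\xi)=\frac1n\sum_{i=1}^n\frac{\phi(X_i;\eta)}{g(X_i;\xi)}-1 .
$$

Since $f/g=1+\sum_{l>M_0}\pi_l\{\phi(\cdot\,;\eta_l)/g-1\}$, every sample satisfies

$$
\sum_{i=1}^n\log f(X_i;\psi)\le\sum_{i=1}^n\log g(X_i;\xi)+n\sum_{l>M_0}\pi_lD_n(\eta_l,\xi).
\tag{2.2}
$$

The next two lemmas deal with the two terms on the right. Let

$$
s(x)=\nabla_\xi\log g(x;\xi_0),\qquad I=E(ss^\top),\qquad Z_n=n^{-1/2}\sum_{i=1}^ns(X_i).
$$

The first lemma is the classical fact that the model of the true order is regular.

**Lemma 1.** *The matrix $I$ is positive definite, and $Z_n\to N(0,I)$ in distribution. Uniformly for $u$ in any bounded set,*

$$
\sum_{i=1}^n\log\frac{g(X_i;\xi_0+u/\sqrt n)}{f_0(X_i)}=u^\top Z_n-\tfrac12u^\top Iu+o_p(1).
$$

**Lemma 2.** *Let $0<r_n\to0$, and let $d_n$ be the supremum of $|D_n(\eta,\xi)|$ over $\eta\in\Theta$ and $\|\xi-\xi_0\|\le r_n$. Then $d_n=o_p(1)$. If $\bar v<2v_0$, then $d_n=O_p(n^{-1/2}+r_n)$.*

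## 3. Order selection and asymptotic normality

### 3.1. Oracle properties

**Regularity conditions on the penalty**

- **(C1)** The function $p_\lambda$ is continuous on $[0,1]$, and $p_\lambda(0)=0$.
- **(C2)** For $m\le M_0$, $p'_\lambda(\pi_{m0})=O(n^{-1/2})$.
- **(C3)** For $m\le M_0$, $p''_\lambda(\pi_{m0})\to0$. Moreover, for each $C>0$, $p'_\lambda(\pi)=p'_\lambda(\pi_{m0})+o(n^{-1/2})$ uniformly over $\pi\in[0,1]$ with $|\pi-\pi_{m0}|\le C/\sqrt n$.

Let $\mathbf b$ and $\Sigma$ be the gradient and Hessian at $\xi_0$ of $\xi\mapsto\sum_{m\le M_0}p_\lambda(w_m)$.

**Theorem 1.** *In the setting of Section 2.2, assume (C1)–(C3). Suppose that there are $\epsilon_n,\delta_n>0$ such that*

$$
p'_\lambda(\pi)-\sum_{m=1}^{M_0}\pi_{m0}\,p'_\lambda(\pi_{m0})\ge\delta_n\qquad\text{for }0<\pi<\epsilon_n,
\tag{3.1}
$$

*and that either*

$$
\text{(i) }\ \liminf_n\delta_n>0,\qquad\text{or}\qquad\text{(ii) }\ \sqrt n\,\delta_n\to\infty\ \text{ and }\ \bar v<2v_0 .
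$$

*Then there is an estimator $\widetilde\psi=(\widetilde\xi,\widetilde\nu,\widetilde\theta_2)$ which, with probability tending to one, is a local maximizer of (2.1) on $\Omega$, and which has the following properties.*

*a. With probability tending to one, $\widetilde\pi_l=0$ for all $l>M_0$, and exactly $M_0$ estimated proportions are positive.*

*b. We have $\widetilde\xi-\xi_0=O_p(n^{-1/2})$ and, in distribution,*

$$
\sqrt n\,(I+\Sigma)\big\{\widetilde\xi-\xi_0+(I+\Sigma)^{-1}\mathbf b\big\}\to N(0,I).
$$

**Remark 1.** This is the conclusion of Theorem 3 of [8]. There too, the proof constructs a local maximizer, and part b concerns the sparse maximizer of part a. The formula in [8] lists all $M_0$ proportions. As these sum to one, it has to be read in free coordinates, which is how we have written it.

**Remark 2.** The proof shows that, with probability tending to one, $\widetilde\psi$ maximizes $\ell_p$ over

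$$
T_n=\big\{(\xi,\nu,\theta_2):\ \|\xi-\xi_0\|\le r_n,\ \ t<\min(\epsilon_n,r_n),\ \ \theta_2\in\Theta^{M-M_0}\big\}
\tag{3.2}
$$

for a sequence with $\sqrt n\,r_n\to\infty$. If also $\sqrt n\,\epsilon_n\to\infty$, this set eventually contains, up to relabeling, each of the $C/\sqrt n$-neighborhoods of the target subset considered in [8].

### 3.2. The conditions and some common penalties

Conditions (C1)–(C3) and (3.1) correspond to (R4)–(R6) and (3.9) of [8]. Their likelihood conditions (R2) and (R3) are not needed. Three points require comment.

*The variance bound.* This bound is used only in case (ii). It follows from (R1) of [8], which asks for integrable bounds on the third derivatives of $\log f$. (The finiteness of the expectations is misprinted there as "$\le+\infty$".) Indeed, at a true parameter, move mass from the first component to a redundant component at $\eta$. The third derivative of $\log f$ in this direction is $2\{\phi(\cdot\,;\eta)-\phi(\cdot\,;\eta_{10})\}^3/f_0^3$. Since $\phi(\cdot\,;\eta_{10})/f_0$ is bounded, (R1) gives $\int\phi(x;\eta)^3f_0(x)^{-2}dx<\infty$. Comparing tails, we obtain $\bar v\le3v_0/2$.

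*The uniformity in (C3).* Condition (R6) concerns only the point $\pi_{m0}$. The proof in [8] goes on to use

$$
p'_\lambda(\pi)=p'_\lambda(\pi_{m0})+\{p''_\lambda(\pi_{m0})+o(1)\}(\pi-\pi_{m0})
$$

at the root-n scale, and (C3) records this. In [6], the source of (R5) and (R6), it is ensured by a Lipschitz condition on $p''_\lambda$.

Some such requirement is necessary. Take $M_0=2$, $\pi_{10}=\pi_{20}=1/2$, and $p_\lambda(\pi)=1+n^2(\pi-1/2)^4$ on $[1/4,3/4]$. Both derivatives vanish at $1/2$. At a sparse root-n consistent local maximizer, however, the first-order condition in $w_1$ gives $8n^3(\widetilde\pi_1-1/2)^3=O_p(\sqrt n)$. Hence $\widetilde\pi_1-1/2=O_p(n^{-5/6})$, which contradicts part b.

*The margin in (3.1).* Condition (3.9) of [8] says that the left side of (3.1) is positive. The proof there neglects $o(1)$ terms in comparison with it, which corresponds to case (i). Case (ii) allows the margin to tend to zero. The following example, which satisfies (R1)–(R6), shows that positivity alone is insufficient and that the rate in (ii) cannot be improved in general.

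**Proposition 1.** *Let $f_0=\phi(\cdot\,;0,1)$, $M=2$, $\Theta=[-1,1]\times[3/4,5/4]$, $\alpha>0$ and $P(x)=\log\min(x,5)$. For any $c>0$, let $p_\lambda(\pi)=\lambda\min(\pi,1/2)$ with $\lambda=c/\sqrt n$. Then (C1)–(C3) hold, and (3.1) holds with $\epsilon_n=1/2$ and $\delta_n=c/\sqrt n$. Nevertheless, no estimator satisfies the conclusion of Theorem 1.*

The usual penalties are easy to check. Consider SCAD [4] or MCP [19] with a fixed concavity parameter, $\lambda\to0$ and $\sqrt n\lambda\to\infty$. The derivative eventually vanishes near each $\pi_{m0}$, and we may take $\delta_n=\lambda/2$. Case (ii) therefore applies whenever $\bar v<2v_0$.

For the penalty $\lambda\log(1+\pi/\zeta)$ of [9], suppose that $\sqrt n\lambda$ has a finite positive limit and $\zeta=O(n^{-1/2})$. Then $p'_\lambda\ge\lambda/(2\zeta)$ on $(0,\zeta)$, and case (i) applies with no variance bound.

## 4. Conclusion and discussion

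The oracle property of (2.1) follows from the likelihood expansion in the model of the true order and the one-sided bound (2.2). The separation penalty enters only through its continuity, and the theorem also holds without it. This does not bear on the finite-sample benefits of that penalty reported in [8].

Like the original, the theorem asserts the existence of a good local maximizer. It does not say that this maximizer is global or that a given algorithm finds it. Theorems 1 and 2 of [8], which serve there as steps toward the oracle property, also concern penalties that violate the sparsity condition. We neither use those results nor reprove them in that generality.

## Appendix: Proofs

**Proof of Lemma 1.** Each partial derivative of $\phi(x;\eta)$ in $\eta$ equals $\phi(x;\eta)$ times a polynomial in $x$ whose coefficients are continuous in $\eta$. Near $\xi_0$ we also have the uniform bound $\phi(x;\eta_m)/g(x;\xi)\le1/w_m\le 2/\pi_{m0}$. Hence the derivatives of $\log g(x;\xi)$ in $\xi$ of orders one to three are bounded, near $\xi_0$, by a fixed polynomial in $|x|$.

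Differentiating $\int g\,dx=1$ under the integral sign gives $Es=0$ and $E\nabla^2_\xi\log g(X;\xi_0)=-I$. The limit of $Z_n$ and the expansion now follow from the central limit theorem, Taylor's formula and the law of large numbers.

For positive definiteness we use the following fact, proved by an ordering argument in the manner of [17]:

$$
\text{if }\sum_jq_j(x)\phi(x;\eta_j)\equiv0\text{ with distinct }\eta_j\text{ and polynomials }q_j,\text{ then all }q_j=0.
\tag{A.1}
$$

Suppose not. Among the terms with $q_j\ne0$, choose the one with the largest variance, breaking ties by the largest mean. Divide by its normal density and let $x\to+\infty$. All other terms tend to zero. So a nonzero polynomial tends to zero, which is impossible.

Now let $u^\top Iu=0$, so that $u^\top\nabla_\xi g(x;\xi_0)\equiv0$. Let $\dot w_m,\dot\mu_m,\dot v_m$ be the increments of $w_m,\mu_m,\sigma_m^2$ in the direction $u$. The coefficient of $\phi(x;\eta_{m0})$ in this identity is

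$$
\dot w_m+\pi_{m0}\dot\mu_m\frac{x-\mu_{m0}}{\sigma_{m0}^2}+\pi_{m0}\dot v_m\frac{(x-\mu_{m0})^2-\sigma_{m0}^2}{2\sigma_{m0}^4}.
$$

It vanishes by (A.1), so $\dot v_m=\dot\mu_m=\dot w_m=0$ for every $m$. Thus $u=0$. ∎

**Proof of Lemma 2.** Enclose $\Theta$ in a compact rectangle $Q\subset\mathbb R\times(0,\bar v]$. Write $v=\sigma^2$ and $h=\phi(x;\eta)/g(x;\xi)$. By the preceding proof, each of $h$, $\partial_\mu h$, $\partial_vh$, $\partial_\mu\partial_vh$ and $\nabla_\xi h$ is bounded by $h$ times a fixed polynomial in $|x|$.

Bound $g$ from below by a single term whose true variance is $v_0$. For any $\kappa>0$, the five functions are then bounded by

$$
H(x)=K\exp\Big\{\Big(\frac1{v_0}-\frac1{\bar v}+\kappa\Big)\frac{x^2}{2}\Big\}
$$

for some constant $K$, all $\eta\in Q$ and all $\xi$ in a sufficiently small ball about $\xi_0$. We have $\log f_0(x)=-x^2/(2v_0)+O(1+|x|)$. Taking $\kappa$ small therefore gives $EH<\infty$, and also $EH^2<\infty$ if $\bar v<2v_0$.

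Put $F(\eta)=D_n(\eta,\xi_0)$. For large $n$, the mean value theorem gives

$$
d_n\le\sup_Q|F|+\frac{r_n}{n}\sum_{i=1}^nH(X_i)=\sup_Q|F|+O_p(r_n).
$$

A smooth function $G$ on an interval of length $L$ satisfies $\sup|G|\le\int(|G|/L+|G'|)$. Applying this in each variable yields

$$
\sup_Q|F|\le K_Q\int_Q\big(|F|+|\partial_\mu F|+|\partial_vF|+|\partial_\mu\partial_vF|\big)\,d\eta ,
$$

where $K_Q$ depends only on $Q$.

Because $\int\phi(x;\eta)\,dx=1$ for all $\eta$, each of $F$ and its three derivatives is an average of $n$ independent, identically distributed, centered variables bounded by $H(X_i)+1$. The expected absolute value of each average is at most $EH+1$, and it tends to zero by the law of large numbers in $L^1$. Dominated convergence gives $E\sup_Q|F|\to0$.

If $EH^2<\infty$, each expected absolute value is at most $\{E(H+1)^2/n\}^{1/2}$, so $E\sup_Q|F|=O(n^{-1/2})$. Both claims follow from Markov's inequality. ∎

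**Proof of Theorem 1.**

*Step 1: maximization with $\nu=0$.* Let $\bar R(\theta_1)=\max_{\theta_2}R(\theta_1,\theta_2)$. Since $e^R$ is uniformly continuous on $\Theta^M$, the function $e^{\bar R}$ is continuous. It is positive at the true $\theta_1$, because $\theta_2$ can be chosen to make all components distinct. So $\bar R$ is finite and continuous near the true $\theta_1$. Define

$$
L_n(\xi)=\max_{\theta_2}\ell_p(\xi,0,\theta_2)=\sum_{i=1}^n\log g(X_i;\xi)-n\sum_{m\le M_0}p_\lambda(w_m)+\bar R(\theta_1).
$$

Move $\xi$ from $\xi_0$ to $\xi_0+u/\sqrt n$, with $u$ bounded. The change in the first term is given by Lemma 1. The second term changes by $-\sqrt n\,u^\top\mathbf b+o(1)$, by (C3) and the mean value theorem. The third changes by $o(1)$. Completing the square, we get

$$
L_n(\xi_0+u/\sqrt n)=A_n-\tfrac12(u-u_n)^\top I(u-u_n)+\rho_n(u),\qquad u_n=I^{-1}(Z_n-\sqrt n\,\mathbf b).
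\tag{A.2}
$$

Here $A_n$ does not depend on $u$, and $u_n=O_p(1)$ by (C2). For each fixed $C$,

$$
\sup_{\|u\|\le C}|\rho_n(u)|=o_p(1),\qquad
\max_{m\le M_0}\ \sup_{|\pi-\pi_{m0}|\le2MC/\sqrt n}|p'_\lambda(\pi)-p'_\lambda(\pi_{m0})|=o(n^{-1/2}).
\tag{A.3}
$$

By a diagonal argument, (A.3) remains true with $C=c_n$ for any deterministic sequence $c_n\to\infty$ that grows slowly enough. In both cases of the theorem $\sqrt n\,\delta_n\to\infty$. We may therefore also require that $r_n=c_n/\sqrt n$ satisfy $r_n\to0$ and $r_n/\delta_n\to0$.

Let $\widetilde\psi=(\widetilde\xi,0,\widetilde\theta_2)$ maximize $\ell_p(\xi,0,\theta_2)$ over $\|\xi-\xi_0\|\le r_n$ and $\theta_2\in\Theta^{M-M_0}$. A measurable maximizer exists because $e^{\ell_p}$ is continuous on this compact set and measurable in the data [10, Lemma 2].

Put $\widetilde u=\sqrt n(\widetilde\xi-\xi_0)$. With probability tending to one, $\|u_n\|\le c_n$. On that event we compare (A.2) at $\widetilde u$ and at $u_n$, as is usual for M-estimators [18, Chapter 5], and find

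$$
\tfrac12(\widetilde u-u_n)^\top I(\widetilde u-u_n)\le2\sup_{\|u\|\le c_n}|\rho_n(u)|=o_p(1).
$$

Hence $\widetilde u=u_n+o_p(1)=O_p(1)$. Since $\Sigma\to0$, it follows that

$$
(I+\Sigma)\widetilde u+\sqrt n\,\mathbf b=Z_n+o_p(1),
$$

which proves part b. Part a holds by construction, since $r_n\to0$ and all $\pi_{m0}>0$. Also, $\|\widetilde\xi-\xi_0\|<r_n$ with probability tending to one. On that event the set $T_n$ in (3.2) is a neighborhood of $\widetilde\psi$ in $\Omega$.

*Step 2: $\widetilde\psi$ maximizes $\ell_p$ over $T_n$.* Let $(\xi,\nu,\theta_2)\in T_n$, and put $\beta_n=\sum_{m\le M_0}\pi_{m0}p'_\lambda(\pi_{m0})$. Both $w_m$ and $\pi_m=(1-t)w_m$ lie within $2Mr_n$ of $\pi_{m0}$. The mean value theorem, (A.3) and (C2) give, uniformly on $T_n$,

$$
\sum_{m\le M_0}\{p_\lambda(w_m)-p_\lambda(\pi_m)\}=t\{\beta_n+o(n^{-1/2})\}.
$$

By (C1) and (3.1),

$$
\sum_{l>M_0}p_\lambda(\pi_l)\ge t(\beta_n+\delta_n).
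$$

The penalty $R$ does not depend on $\nu$. Combining these two displays with (2.2), we obtain

$$
\ell_p(\xi,\nu,\theta_2)\le\ell_p(\xi,0,\theta_2)-nt\{\delta_n-d_n-o(n^{-1/2})\}.
$$

Lemma 2 and the choice of $r_n$ give $d_n=o_p(\delta_n)$ in both cases (i) and (ii). So, with probability tending to one, every point of $T_n$ satisfies

$$
\ell_p(\xi,\nu,\theta_2)\le\ell_p(\xi,0,\theta_2)-\tfrac12nt\delta_n\le\ell_p(\widetilde\psi).
$$

Thus $\widetilde\psi$ is a local maximizer on $\Omega$ with probability tending to one. ∎

**Proof of Proposition 1.** The conditions on the penalty are immediate, since $p_\lambda$ has slope $\lambda$ on $(0,1/2)$ and is constant near $\pi_{10}=1$. As for the likelihood conditions of [8], (R1) holds because $\bar v<3v_0/2$. Condition (R2) holds because any two variances in $\Theta$ have ratio less than 2, and (R3) follows from (A.1).

Suppose that $\widetilde\psi$ satisfies the conclusion of Theorem 1. Then $\widetilde\xi=\widetilde\eta_1=(0,1)+O_p(n^{-1/2})$. We work on the event, of probability tending to one, that $\widetilde\psi$ is a local maximizer with $\widetilde\pi_2=0$.

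When $\pi_2=0$, the criterion depends on $\eta_2$ only through $\alpha\log\|\eta_2-\eta_1\|$. The squared distance is strictly convex, so $\widetilde\eta_2$ must be one of the corners $e_1,\dots,e_4$ of $\Theta$. The gradient of $R$ in $\eta_1$ at $\widetilde\psi$ is then $O_p(1)$. The first-order condition in $\eta_1$ therefore gives $\sqrt n(\widetilde\xi-\xi_0)=I^{-1}Z_n+o_p(1)$.

Let $h_j=\phi(\cdot\,;e_j)/f_0$. The gradient in $\xi$ of $\phi(\cdot\,;e_j)/g(\cdot\,;\xi)$ is continuous, is dominated by $H$ near $\xi_0$, and equals $-h_js$ at $\xi_0$. Consequently

$$
\sqrt n\,D_n(e_j,\widetilde\xi)=\frac1{\sqrt n}\sum_{i=1}^n\big\{h_j(X_i)-1-E(h_js^\top)I^{-1}s(X_i)\big\}+o_p(1),\qquad j=1,\dots,4 .
$$

The four functions in braces are centered and square integrable. Multiplying them by $f_0$ and applying (A.1) shows that they are linearly independent. The vector on the left thus has a nondegenerate normal limit, and the probability that all four coordinates exceed $c$ tends to a positive number.

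When they all exceed $c$, moving mass from the first component to the second increases $\ell_p$, since the right derivative is $n\{D_n(\widetilde\eta_2,\widetilde\xi)-\lambda\}>0$. This contradicts the assumption that $\widetilde\psi$ is a local maximizer with probability tending to one. ∎
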